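# Learning, Aggregation and Overshooting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite population adjusts its play of a symmetric game in continuous time, and its mean strategy is close to an evolutionarily stable strategy (ESS). We ask how far the mean can later move. Under population fictitious play and the mixed-strategy replicator dynamics, every ESS, regular or not, is stable uniformly over all populations. For a fully mixed ESS in a game with $n\ge3$ strategies and condition number $\beta$, we estimate the worst factor by which the distance to equilibrium can grow. For fictitious play it lies between $(\beta/n^{c})^{n(n-1)/2}$ and $(4n^{3/2}\beta)^{n(n+1)/2}$, where $c$ is an absolute constant. For the mixed-strategy replicator dynamics it is $\exp(n^{\Theta(\beta)})$ when $17\le\beta\le n^{1/5}$. For gradient learning with unrestricted initial weights it is infinite in every cyclically symmetric rock-paper-scissors game in which a win gains more than a loss costs.

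*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Games, Fictitious Play, Learning, Evolution, Heterogeneity.

## 1 Introduction

Stability results are often used to predict that a population observed near an equilibrium will remain near it. What is observed, however, is usually only the frequency of each strategy. The beliefs or mixed strategies of individuals are hidden, and many different populations produce the same frequencies. How much do the frequencies alone tell us?

Hopkins (1995) considers three processes: population fictitious play, the mixed-strategy replicator dynamics, and the gradient learning of Roth and Erev (1995). He shows that in each the mean strategy obeys an equation $\dot x=QAx$, where $A$ is the payoff matrix and $Q$ is symmetric and positive definite on the tangent space of the simplex. He then argues, by linearisation, that regular ESSs are stable for this whole class. But $Q$ depends on the hidden state of the population, and so does the neighbourhood in which the linearisation is accurate.

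Other results have the same feature. For mixed-strategy evolution, the work of Hines (1980), Zeeman (1981) and Akin (1982) led to the strong stability of Cressman (1990), in which the set of phenotypes is given first. Ramsza and Seymour (2010) analyse population fictitious play, with convergence results for games with two strategies. Mertikopoulos and Sandholm (2018) prove stability of ESSs under Hessian dynamics, and Hadikhanloo et al. (2021) prove it under dual averaging. Their Lyapunov functions depend on the regulariser, which in our setting encodes the unknown population. The closest question to ours is that of Zusai (2018), who studies whether an aggregate equilibrium attracts nearby aggregates whatever their composition. He works with binary choices and heterogeneous payoffs. We know of no earlier bounds, independent of the population, on the excursions of Hopkins's three processes in general games.

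This paper shows how far his stability result can be made independent of the population. For fictitious play and mixed-strategy evolution it can, and regularity is not needed. For gradient learning it cannot. We also construct examples showing that our bounds have the right order of growth, in the senses given in the abstract. The three processes turn out to be far apart. As rock-paper-scissors approaches a zero-sum game, the worst overshoot grows polynomially in the condition number under fictitious play and exponentially under evolution. Under gradient learning it is infinite throughout.

## 2 Three Aggregate Dynamics

The game has $n$ pure strategies and payoff matrix $A$. The mean strategy $x$ lies in the simplex $S_n$. Let $u=(1,\dots,1)$, let $\mathbf R^n_0$ be the subspace orthogonal to $u$, and let $\Pi$ be the orthogonal projection onto it. The coordinate vectors are $e_i$, and all norms are Euclidean. Write $z(t)=\int_0^t\Pi Ax(s)\,ds$ for accumulated relative payoffs.

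In *population fictitious play* (PFP), initial weights $w\in\mathbf R^n$ have an absolutely continuous distribution $\mu$. An agent plays the strategy that maximises $w_i+z_i(t)$. At any given time, ties have measure zero. Put
$$\Phi(z)=\int\big[\max_i(w_i+z_i)-\max_i w_i\big]\,d\mu .$$

In the *mixed-strategy replicator dynamics*, each individual has a fixed $y\in S_n$, and type $y$ grows at the rate $(y-x)\cdot Ax$. If the initial distribution is $F$, the current one is proportional to $e^{y\cdot z(t)}dF(y)$. Put
$$\Phi(z)=\log\int e^{y\cdot z}\,dF(y).$$

In both cases
$$x=\nabla\Phi(z),\qquad \dot z=\Pi Ax, \tag{1}$$
where $\Phi$ is convex and continuously differentiable, with gradient in $S_n$. These representations are standard (Akin, 1982; Hofbauer and Sandholm, 2002). We call any such system a *convex dynamic*. Our upper bounds hold for every solution, so uniqueness is not needed.

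In *gradient learning*, all payoffs are positive. An agent with positive weights $w$ plays $y=w/W$, where $W=\sum_iw_i$, and $x$ is the population mean of $y$. Hopkins's continuous-time limit is
$$\dot w_i=y_i(Ax)_i. \tag{2}$$

A strategy $q$ is an ESS if $q\cdot Aq\ge x\cdot Aq$ for all $x\in S_n$, and $q\cdot Ax>x\cdot Ax$ whenever equality holds and $x\ne q$. It is regular if all its pure best replies are in its support. We always write $g=x-q$.

If $q$ is a fully mixed ESS, then $\Pi Aq=0$ and $A$ is negative definite on $\mathbf R^n_0$. The *condition number* of the game is then
$$\beta(A)=\frac{\max|\Pi Ah|}{\min(-h\cdot Ah)}\ \ge 1,$$
where both extrema are over unit vectors $h\in\mathbf R_0^n$. Multiplying payoffs by a positive constant only changes the unit of time in (1). So in proving upper bounds we may assume
$$h\cdot Ah\le-|h|^2,\qquad |\Pi Ah|\le\beta|h|\qquad(h\in\mathbf R^n_0). \tag{3}$$

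**Definition:** The *overshoot factor* of a process at a fully mixed ESS is the least $C\in[1,\infty]$ such that $|x(t)-q|\le C|x(0)-q|$ for all initial populations and all $t\ge0$.

We write $C_f(A)$, $C_m(A)$ and $C_g(A)$ for fictitious play, mixed-strategy evolution and gradient learning. We write $C_f(n,\beta)$ and $C_m(n,\beta)$ for the suprema over games with $n$ strategies, a fully mixed ESS, and condition number at most $\beta$.

**An Example.** Rock-paper-scissors is the game
$$A=\begin{pmatrix}0&a&-b\\-b&0&a\\a&-b&0\end{pmatrix},\qquad a>b>0. \tag{4}$$
Its ESS is $u/3$. On $\mathbf R_0^3$ it acts as $\frac{a-b}2(-I+\kappa J)$, where $J$ is a quarter turn and $\kappa=\sqrt3\,(a+b)/(a-b)$. Hence $\beta=\sqrt{1+\kappa^2}$, which tends to infinity as $b$ approaches $a$.

Linearisation suggests that overshooting is mild. Work on $\mathbf R^n_0$, put $B=-\Pi A$, and let $Q$ be constant, symmetric and positive definite. If $(\lambda+QB)h=f$ with $\operatorname{Re}\lambda>0$, then
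$$(\lambda Q^{-1}+B)(h-f/\lambda)=-Bf/\lambda .$$
By (3), $|h|\le(1+\beta)|f|/|\lambda|$. The Kreiss matrix theorem says that an $m\times m$ matrix $M$ with $\|(\lambda-M)^{-1}\|\le K/\operatorname{Re}\lambda$ on the right half-plane has $\|e^{tM}\|\le emK$ for $t\ge0$ (Trefethen and Embree, 2005, Section 18). So no such linear dynamic overshoots by more than $e(n-1)(1+\beta)$. The much larger factors below come from changes in $Q$.

## 3 Stability for All Populations

Let $D(x)=(q-x)\cdot Ax$ and $\Psi(z)=\Phi(z)-q\cdot z$. Along a convex dynamic, $\nabla\Psi=g$ and $d\Psi/dt=-D$. Convexity therefore gives, for $s<t$,
$$g(t)\cdot\big(z(s)-z(t)\big)\ \le\ \int_s^tD\ \le\ g(s)\cdot\big(z(s)-z(t)\big). \tag{5}$$

All our upper bounds use the following device. Let $f\ge0$ be a continuous function of time. Choose $\lambda_0>0$ with $f(0)\le\lambda_0$, choose $\Lambda>1$, and put $\lambda_k=\Lambda^k\lambda_0$. If $f(T)>\lambda_L$, define the *mark* $s_k$, for $1\le k\le L$, as the last time before $T$ at which $f=\lambda_k$. With $s_0=0$ we have
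$$s_0<s_1<\dots<s_L<T,\qquad f\ge\lambda_k\ \text{ on }[s_k,T]\quad(k\ge1).$$
If there can never be more than $L^*$ marks, then $f(T)\le\Lambda^{L^*+1}f(0)$.

We first count marks by a packing argument. Related arguments bound the length of steepest descent curves independently of the function being minimised (Manselli and Pucci, 1991; Daniilidis et al., 2018).

**Proposition 1** *Let $q$ be any ESS. There are $\delta,C>0$, depending only on $A$ and $q$, such that under every convex dynamic $|x(0)-q|\le\delta$ implies*
$$|x(t)-q|^2\le C\,|x(0)-q|\qquad\text{for all }t\ge0 .$$
*From such a start $x(t)\to q$ under PFP. The same holds under the mixed-strategy replicator dynamics if $q$ is in the convex hull of the support of $F$.*

**Proof:** Let $r=(q\cdot Aq)u-Aq$. Then $r\cdot g\ge0$ and $D=r\cdot g-g\cdot Ag$. The unit directions $h$ that point from $q$ into $S_n$ form a compact set. On this set $r\cdot h\ge0$, and $h\cdot Ah<0$ wherever $r\cdot h=0$. Hence $Mr\cdot h-h\cdot Ah$ is bounded away from zero, and positive, for some $M>0$. After rescaling payoffs we have $D\ge|g|^2$ on $U=\{|g|\le1/M\}$. Let $\chi=\max(1,\|A\|)$.

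Suppose the path stays in $U$ up to time $T$. Take marks for $f=\sqrt D$ with $\Lambda=16\chi^2$, and write $g_k=g(s_k)$. For $1\le k<l$ put
$$\tau=s_l-s_k,\qquad E=\int_{s_k}^{s_l}D,\qquad v=-\int_{s_k}^{s_l}Ag .$$
Then $\tau\le E/\lambda_k^2$ and $|v|\le\chi E/\lambda_k$. Since $z(s_k)-z(s_l)=\Pi(\tau r+v)$, (5) becomes
$$\tau\, r\cdot g_l+g_l\cdot v\ \le\ E\ \le\ \tau\, r\cdot g_k+g_k\cdot v. \tag{6}$$

Call mark $k$ light if $r\cdot g_k\le\lambda_k^2/2$, and heavy otherwise. We claim that $\tau\,r\cdot g_k\le E/2$ when $k$ and $l$ have the same type. This is immediate if $k$ is light. If $l$ is heavy, the left side of (6) gives
$$\tau\lambda_l^2/2\le E+\lambda_l|v|\le2\chi E\lambda_l/\lambda_k .$$
Also $r\cdot g_k=\lambda_k^2+g_k\cdot Ag_k\le2\chi\lambda_k^2$. Thus $\tau\,r\cdot g_k\le8\chi^2E/\Lambda=E/2$, as claimed.

For marks of the same type, (6) now yields
$$\Big(\frac{g_k}{\lambda_k}-\frac{g_l}{\lambda_l}\Big)\cdot v\ \ge\ \frac E{2\lambda_k}-\frac E{\lambda_l}\ \ge\ \frac E{4\lambda_k}.$$
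So the points $g_k/\lambda_k$ of each type are at least $1/(4\chi)$ apart. They lie in the unit ball, so their number is bounded in terms of $n$ and $\chi$. Therefore $D(x(T))\le C'D(x(0))$, with $C'$ independent of $\Phi$. Since $D(x(0))=O(|g(0)|)$, a small enough $\delta$ keeps the path inside $U$ for ever. This proves the inequality.

For convergence it suffices that $\Psi(z)\ge-o(|z|)$ as $|z|\to\infty$. Indeed $|z(t)|=O(t)$, so then $\int_0^tD=o(t)$. Thus $x(t)$ comes arbitrarily close to $q$, and we can restart the inequality from such times.

Under PFP, let $\operatorname{osc}$ denote the largest coordinate minus the smallest. Then
$$\Psi(z)\ge-\int\min(\operatorname{osc}w,\operatorname{osc}z)\,d\mu=-o(|z|)$$
by dominated convergence. Under evolution, cover the support of $F$ by finitely many balls of radius $\varepsilon$, each of mass at least some $m>0$. Some point $y$ of the support has $y\cdot z\ge q\cdot z$, so $\Psi(z)\ge\log m-2\varepsilon|z|$. As $\varepsilon$ is arbitrary, the result follows. □

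From now on $q$ is fully mixed.

## 4 Excursions

To make the mean leave equilibrium, we arrange for a small group to change its behaviour. This triggers a larger group, and so on. Each stage is much shorter than the one before, so that earlier groups have no time to change back.

**Lemma 1** *Let $u/n$ be an ESS of $A$, and let $\rho\ge3$. Suppose that the unit vectors $v_0,\dots,v_L\in\mathbf R_0^n$ satisfy*
$$v_l\cdot Av_k>0\quad(k<l),\qquad v_l\cdot Av_{l-1}>\rho\,|v_l\cdot Av_l|\quad(l\ge1).$$
*Then $C_m(A)\ge\rho^L/2$. If each of $v_1,\dots,v_L$ has the form $(e_j-e_i)/\sqrt2$, then also $C_f(A)\ge\rho^L/2$.*

**Proof:** Put $d_k=\rho^{k-L}v_k/(2n)$ and $x^k=q+d_0+\dots+d_k$. Then
$$\sum_k|d_k|<\frac3{4n},\qquad|x^0-q|=\frac{\rho^{-L}}{2n},\qquad|x^L-q|\ge\frac1{4n}.$$
The hypotheses give
$$d_l\cdot Ax^k>0\qquad(l\ge1,\ 0\le k\le l). \tag{7}$$
It is enough to find populations whose mean starts arbitrarily near $x^0$ and later comes arbitrarily near $x^L$.

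Let $\zeta$ be a polygonal path with $\zeta(0)=0$ and velocity $\Pi Ax^k$ on $(t_k,t_{k+1})$, where $0=t_0<\dots<t_{L+1}$. For $l\ge1$ put $h_l(\xi)=d_l\cdot(\xi-\zeta(t_l))$. By (7), $h_l(\zeta(t))$ increases strictly up to $t_{l+1}$, and it vanishes at $t_l$. Choose the successive intervals so short that each $h_l(\zeta(t))$ stays positive on $(t_l,t_{L+1}]$.

Let $R$ be large, and let $\sigma(\theta)=1/(1+e^{-\theta})$. For evolution, let $F$ be the law of $y=x^0+\sum_{l\ge1}\varepsilon_ld_l$, where the $\varepsilon_l\in\{0,1\}$ are independent with log-odds $Rh_l(0)$. These types lie in $S_n$. Reweighting by $e^{y\cdot z}$ adds $d_l\cdot z$ to the log-odds of $\varepsilon_l$, so
$$\nabla\Phi(R\xi)=x^0+\sum_{l\ge1}d_l\,\sigma\big(Rh_l(\xi)\big). \tag{8}$$

For PFP, write $d_l=m_l(e_j-e_i)$ with $m_l>0$. Take a group of mass $m_l$ whose weights are $Rw^l$ plus independent standard Gumbel variables. Here $w^l_i=0$, $w^l_j=h_l(0)/m_l$, and the other coordinates equal $-M$. The groups whose initial strategy is $i$ have total mass less than $x_i^0$. Make up the difference with a group of the same kind whose vector is $0$ at $i$ and $-M$ elsewhere. The resulting distribution has a smooth positive density. Fix a ball containing every path from $0$ with velocities in $\Pi AS_n$ up to time $t_{L+1}$, and take $M$ large relative to it. By the logit formula, (8) holds on this ball with $h_l/m_l$ in place of $h_l$, up to an error that vanishes uniformly as $R\to\infty$.

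In either case the paths $\xi_R(t)=z(Rt)/R$ solve $\dot\xi=\Pi A\nabla\Phi(R\xi)$ and are uniformly Lipschitz. Let $\xi$ be a uniform subsequential limit, and suppose it agrees with $\zeta$ up to a time $t^*<t_{L+1}$.

If $t^*$ is not one of $t_1,\dots,t_L$, no $h_l$ vanishes near $\zeta(t^*)$. The vector fields converge uniformly there to the velocity of $\zeta$, so agreement continues. If $t^*=t_l$, only $h_l$ vanishes nearby. For a short time the velocity of $\xi$ then lies in the segment $\Pi A[x^{l-1},x^l]$. By (7), $h_l(\xi)$ immediately becomes positive. The velocity is therefore $\Pi Ax^l$, and again agreement continues.

Hence $\xi=\zeta$. As $R\to\infty$ we have $x(0)\to x^0$ and $x(Rt_{L+1})\to x^L$. □

## 5 Population Fictitious Play

Fictitious play has a property that other convex dynamics need not share. A small change in the mean cannot conceal a large amount of switching.

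**Lemma 2** *Under PFP, the mass of agents whose strategies at times $s$ and $t$ differ is at most $\frac13n^{3/2}|x(t)-x(s)|$.*

**Proof:** Give the strategies ranks $r_i\in\{1,\dots,n\}$ in increasing order of $z_i(t)-z_i(s)$, breaking ties arbitrarily. Almost every agent who switches moves to a higher rank. The mass of such agents is therefore at most $r\cdot(x(t)-x(s))$. Finally, $|\Pi r|^2=n(n^2-1)/12$. □

**Proposition 2** *There is an absolute constant $c$ such that, for all $n\ge3$ and $\beta\ge1$,*
$$(\beta/n^c)^{n(n-1)/2}\ \le\ C_f(n,\beta)\ \le\ (4n^{3/2}\beta)^{n(n+1)/2}.$$

**Proof:** (a) *Upper bound.* Assume (3). Put $\nu=n^{3/2}$, and take marks for $f=|g|$ with $\Lambda=4\nu\beta$. We shall assign to each mark an ordered pair of strategies, and then count the pairs. Write
$$Z_k=z(s_k)-z(T),\qquad E_k=\int_{s_k}^T|g|^2 .$$

By Lemma 2, the agents whose strategies at $s_{k-1}$ and $s_k$ differ have mass at most $\nu\lambda_k/2$. Let $G_k$ be the set of agents who play the same strategy at all of $s_0,\dots,s_{k-1}$. Summing a geometric series, its complement has mass at most $\nu\lambda_{k-1}$.

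Let $i(w,t)$ be the strategy of agent $w$ at time $t$, and define
$$V_k(t)=\int_{G_k}\Big[\max_j\big(w_j+z_j(t)\big)-w_{i(w,0)}-z_{i(w,0)}(t)\Big]d\mu .$$
The gradient of this expression in $z$ is $\int_{G_k}(e_{i(w,t)}-e_{i(w,0)})\,d\mu$. It differs from $g(t)$ by at most $\lambda_0+\sqrt2\nu\lambda_{k-1}\le2\nu\lambda_{k-1}$. Hence on $[s_k,T]$,
$$\dot V_k\le-|g|^2+2\nu\beta\lambda_{k-1}|g|\le-|g|^2/2 ,$$
and so $V_k(s_k)-V_k(T)\ge E_k/2$.

Consider an agent of $G_k$ who plays $i$ at time $0$ and $j$ at $s_k$. Her contribution to this difference is at most $(e_j-e_i)\cdot Z_k$, which is zero if $j=i$. Those with $j\ne i$ have mass at most $\nu\lambda_k/2$. So there is a vector $\alpha_k=e_j-e_i$, describing the switch of a positive mass of agents in $G_k$, such that
$$M_k:=\alpha_k\cdot Z_k\ge\frac{E_k}{\nu\lambda_k}>0 .$$
These agents prefer $i$ to $j$ at $s_0,\dots,s_{k-1}$, and $j$ to $i$ at $s_k$. Therefore
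$$\alpha_k\cdot Z_m<M_k\qquad(m<k). \tag{9}$$
For $m>k$, and any difference $\alpha$ of two coordinate vectors,
$$|\alpha\cdot Z_m|\le\sqrt2\,\beta\int_{s_m}^T|g|\le\frac{\sqrt2\,\beta E_k}{\lambda_{k+1}}<\frac{M_k}2 . \tag{10}$$
In particular $M_{k+1}<M_k/2$. By (9) and (10), $\alpha_k\cdot Z_m$ has its unique maximum at $m=k$. So the $\alpha_k$ are distinct.

An unordered pair can still occur twice, as $\alpha_k$ and $\alpha_l=-\alpha_k$ with $k<l$. In that case $-M_l\le\alpha_k\cdot Z_m\le M_k$, and so
$$|\alpha_k\cdot Z_m|\le M_k\qquad\text{for all }m. \tag{11}$$
Form a graph on the strategies whose edges are the pairs that occur twice. Label each edge by its first occurrence. A cycle would give a relation $\sum\pm\alpha_j=0$ over its labels. Take the inner product with $Z_k$, where $k$ is the smallest of these labels. By (11) we get $M_k\le\sum_{j>k}M_j<M_k$, which is impossible.

The graph thus has at most $n-1$ edges. The number of marks is at most $\binom n2+n-1=n(n+1)/2-1$, which proves the upper bound.

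(b) *Lower bound.* We use every pair of strategies once. The idea is to place the strategies in a plane and sort the pairs by slope, as in Goodman and Pollack (1980).

Let $p_i=2n^2i+i^2$ and $p'_i=p_i^2$. As in Erdős and Turán (1941), the sums $p_i+p_j$ with $i<j$ are distinct, since each determines $i+j$ and $i^2+j^2$. Let $K$ be the antisymmetric matrix with $Ku=0$ and
$$h'\cdot Kh=(p\cdot h)(p'\cdot h')-(p'\cdot h)(p\cdot h')\qquad(h,h'\in\mathbf R_0^n).$$
Put $N=\binom n2$. List the vectors $e_j-e_i$ with $i<j$ as $\alpha_1,\dots,\alpha_N$, in increasing order of $p_i+p_j$. Each has $p\cdot\alpha>0$ and $p'\cdot\alpha=(p_i+p_j)\,p\cdot\alpha$. Add the vector
$$\alpha_0=(p_3-p_2)(e_2-e_1)-(p_2-p_1)(e_3-e_2),$$
for which $p\cdot\alpha_0=0$ and $p'\cdot\alpha_0<0$. Then $\alpha_l\cdot K\alpha_k$ is a positive integer whenever $k<l$.

All the norms involved are polynomially bounded in $n$. So the unit vectors $v_k=\alpha_k/|\alpha_k|$ satisfy $v_l\cdot Kv_k\ge n^{-c_0}\|K\|$ for $k<l$, with an absolute constant $c_0>0$. The game
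$$A=-I+\sqrt{\beta^2-1}\;K/\|K\|$$
has ESS $u/n$ and condition number $\beta$. It satisfies $v_l\cdot Av_l=-1$, and $v_l\cdot Av_k\ge\beta n^{-c_0}-2$ for $k<l$.

If $\beta\ge8n^{c_0}$, Lemma 1 applies with $\rho=\beta n^{-c_0}/2$, and gives the result with $c=c_0+2$. For smaller $\beta$ the asserted bound is less than one. □

When $n=3$, $K/\|K\|$ is a quarter turn. The game in part (b) then has the same dynamics as (4), up to relabelling and the unit of time. So in rock-paper-scissors $C_f(A)$ lies between constant multiples of $\beta^3$ and $\beta^6$.

## 6 Mixed Strategy Dynamics

Selection among mixed strategies can move the mean in any direction. An excursion is therefore no longer limited by the number of pairs of strategies. We give two upper bounds, one useful for small $n$ and the other for large $n$.

**Proposition 3** *At a fully mixed ESS with $n\ge2$ and condition number at most $\beta$, the overshoot factor $C$ of the class of all convex dynamics satisfies*
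$$\log_2C\le2n(1+4\beta)^{n-2}\qquad\text{and}\qquad\log C\le5n(16\pi\beta n)^{4\beta}\log(4\beta^3).$$

**Proof:** Assume (3), so that $D\ge|g|^2$, and take marks for $f=|g|$.

(a) Let $\Lambda=2$. For $1\le k<l$, put $v=z(s_k)-z(s_l)$ and $E=\int_{s_k}^{s_l}D$. Then $|v|\le\beta E/\lambda_k$, while (5) gives
$$\Big(\frac{g(s_k)}{\lambda_k}-\frac{g(s_l)}{\lambda_l}\Big)\cdot v\ge\frac E{2\lambda_k}.$$
So the unit vectors $g(s_k)/\lambda_k$ are at least $1/(2\beta)$ apart. The open balls of radius $1/(4\beta)$ about them in $\mathbf R_0^n$ are disjoint, and lie in the shell with radii $1\pm1/(4\beta)$. Comparing volumes gives $L\le2(n-1)(1+4\beta)^{n-2}$, and hence the first bound.

(b) Let $\Lambda=4\beta^3$ and $B=-\Pi A$. Put $m_k=\int_{s_k}^Tg$ and $E_k=\int_{s_k}^TD$, so that $z(s_k)-z(T)=Bm_k$. By (5),
$$0<\int_{s_k}^T|g|\le\frac{E_k}{\lambda_k}\le\beta|m_k|. \tag{12}$$
For $l>k$ and $t\in[s_l,T]$, the left side of (5) gives
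$$g(t)\cdot Bm_k\le E_k+|g(t)|\,|z(t)-z(T)|\le2\beta\,|g(t)|\,E_k/\lambda_l .$$
Integrating over $[s_l,T]$ and using (12) twice, we find
$$m_l\cdot Bm_k\le2\beta^3\Lambda^{k-l}|m_l||m_k|.$$
The unit vectors $b_k=m_k/|m_k|$ therefore satisfy
$$b_l\cdot Bb_k\le2^{k-l}\qquad(k<l). \tag{13}$$

Each $b_k$ has a coordinate of absolute value at least $n^{-1/2}$. Pass to a subsequence of length $H\ge L/(2n)$ along which this coordinate and its sign are the same. Renumber it $b_1,\dots,b_H$. This preserves (13).

We now use a classical device from the theory of conjugate functions: a small power of a function with positive real part has a small argument. Put $\gamma=1/(4\beta)$, and define
$$\varphi(\theta)=\big(1-(1-1/H)e^{i\theta}\big)^{-\gamma}=\sum_{j\ge0}c_je^{ij\theta},\qquad V(\theta)=\sum_{k=1}^Hb_ke^{ik\theta}.$$
The binomial series shows that $0\le c_j\le1$. By (13),
$$\frac1{2\pi}\int_{-\pi}^\pi\varphi\;\overline V\cdot BV\,d\theta=\sum_{l\ge k}c_{l-k}\,b_l\cdot Bb_k\le(\beta+1)H\le2\beta H. \tag{14}$$

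By (3), $\overline V\cdot BV$ has real part at least $|V|^2$ and modulus at most $\beta|V|^2$. Also $|\arg\varphi|\le\pi/(8\beta)$. So the real part of the integrand is everywhere at least
$$\big(\cos(\pi/8)-\pi/8\big)|\varphi||V|^2\ge\tfrac12|\varphi||V|^2 .$$
For $|\theta|\le1/H$ we have $|\varphi|\ge(H/2)^\gamma$, and the common coordinate gives $|V|\ge H/(2\sqrt n)$. The left side of (14) is therefore at least $H(H/2)^\gamma/(8\pi n)$.

It follows that $H\le2(16\pi\beta n)^{4\beta}$, and so $L\le4n(16\pi\beta n)^{4\beta}$. This gives the second bound. □

The second bound is doubly exponential in $\beta$. This cannot be avoided.

**Proposition 4** *There are absolute constants $c_1,c_2>0$ such that, for $17\le\beta\le n^{1/5}$,*
$$\exp\big(n^{c_1\beta}\big)\le C_m(n,\beta)\le\exp\big(n^{c_2\beta}\big).$$

**Proof:** The upper bound follows from Proposition 3. For the lower bound put
$$\kappa=\sqrt{\beta^2-1},\qquad\gamma=16/\kappa<1,\qquad d=\lfloor(n-1)/2\rfloor,\qquad L=\lfloor n^{\kappa/128}\rfloor\ge5 .$$
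Identify a $2d$-dimensional subspace of $\mathbf R_0^n$ isometrically with $\mathbf C^d$. Let $K$ be multiplication by $i$ on this subspace and zero on its orthogonal complement. The game $A=-I+\kappa K$ has ESS $u/n$ and condition number $\beta$.

Given angles $\theta_1,\dots,\theta_d$, let $v_k=d^{-1/2}(e^{ik\theta_1},\dots,e^{ik\theta_d})$. Writing $t=l-k$, we have
$$v_l\cdot Av_k=\frac1d\sum_{j=1}^d(\kappa\sin t\theta_j-\cos t\theta_j). \tag{15}$$
Draw the angles independently from the gamma distribution with shape $\gamma$ and scale one. Its characteristic function is
$$(1-it)^{-\gamma}=(1+t^2)^{-\gamma/2}e^{i\gamma\arctan t}.$$
For $t\ge1$ the argument lies in $[\gamma\pi/4,\pi/2]$, so its sine is at least $\gamma/2$. The expectation of (15) is therefore at least $7(1+t^2)^{-\gamma/2}>4.9\,t^{-\gamma}$.

Each summand in (15) lies in $[-\beta,\beta]$. By the inequality of Hoeffding (1963), the probability that (15) falls at least $L^{-\gamma}$ below its expectation is at most
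$$\exp\big(-dL^{-2\gamma}/(2\beta^2)\big)\le\exp(-n^{0.35}/6).$$
Here we used $d\ge n/3$, $L^{2\gamma}\le n^{1/4}$ and $\beta^2\le n^{2/5}$. Since $\log L\le n^{0.2}(\log n)/128<n^{0.35}/6$, some choice of angles avoids this event for every $t=1,\dots,L$.

For that choice, (15) exceeds $3.9\,t^{-\gamma}$ throughout this range, while $v_l\cdot Av_l=-1$. Lemma 1 with $\rho=3$ gives $C_m(A)\ge3^L/2$, which is a bound of the required form. □

**An Example.** Take (4), scaled to act as $-I+\kappa J$, with $\kappa\ge5$. Let $v_k$ be the unit vector at angle $k\phi$, measured in the direction of $J$, where $\sin\phi=5/\kappa$ and $0<\phi\le\pi/2$. Put $L=\lfloor\kappa/5\rfloor$. Then $L\phi\le\pi/2$, so $v_l\cdot Av_k\ge4$ for $0\le k<l\le L$. Lemma 1 and Proposition 3 give
$$\tfrac12\,3^{\lfloor\kappa/5\rfloor}\le C_m(A)\le2^{6(1+4\beta)}.$$
Thus, in the same games where the overshoot of fictitious play is polynomial in $\beta$, that of evolution is exponential.

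## 7 Gradient Learning

Under (2), an individual's mixed strategy obeys
$$\dot y_i=y_i[(Ax)_i-y\cdot Ax]/W .$$
Suppose first that $W$ is held at one, as in Crawford (1989). Then $y_i(t)$ is proportional to $y_i(0)e^{z_i(t)}$. This is the distribution of play of a group of fictitious players whose weights are $\log y_i(0)$ plus Gumbel noise. So the upper bound of Proposition 2 applies.

In the full model, an agent with a large initial $W$ hardly responds to payoffs until a time of order $W$. She can therefore be brought into play late, whatever has happened before. This removes the requirement in (7) that each step be profitable at all earlier states.

**Proposition 5** *Take any game (4), and add a constant that makes all payoffs positive. For every $\delta>0$ there is a population of gradient learners, with finitely many types and positive initial weights, such that $|x(0)-q|<\delta$ and $|x(T)-q|>1/5$ for some $T$. In particular $C_g(A)=\infty$.*

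**Proof:** Let $L$ be large and $\varepsilon=2^{-L}/12$. Define
$$g^0=\varepsilon(2,-1,-1),\qquad g^l=\Gamma g^{l-1},\qquad\Gamma(h_1,h_2,h_3)=-2(h_3,h_1,h_2),$$
and put $x^l=q+g^l$. The first step is $x^1-x^0=3\varepsilon(e_3-e_2)$. The payoff advantage of strategy 3 over strategy 2 is $3(a+b)\varepsilon$ at $x^0$ and $6b\varepsilon$ at $x^1$. Both are positive.

The map $\Gamma$ multiplies the form $h'\cdot Ah$ on $\mathbf R_0^3$ by four. Hence every step has the form
$$x^l-x^{l-1}=m_l(e_{j_l}-e_{i_l}),\qquad m_l=3\varepsilon2^{l-1},$$
and $j_l$ earns more than $i_l$ along the whole segment $[x^{l-1},x^l]$. Choose $c>0$ such that, for each $l\le L$, this advantage is at least $c$ on a neighbourhood of the segment. Note that
$$\sum_lm_l<\tfrac14<\min_ix_i^0,\qquad|g^L|=\sqrt6/12>\tfrac15 .$$

Let all payoffs lie in $[p,P]$ with $p>0$, and let $\eta>0$ be small. Choose $1=T_1<\dots<T_{L+1}$ so that
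$$\frac c{1+P}\log\frac{T_{l+1}}{T_l}\ \ge\ 2\log\frac1\eta+P+\frac Pp\log\frac{T_{L+1}}{T_{l+1}}\qquad(1\le l\le L). \tag{16}$$
This can be done by fixing the ratios $T_{l+1}/T_l$ in the order $l=L,\dots,1$.

For the moment allow zero weights. Group $l$ has mass $m_l$. Its members have initial total weight $T_l$, placed on $i_l$ and $j_l$ in the ratio $1:\eta$. The other agents each put all their weight on one strategy, in proportions that would make the mean equal to $x^0$ if $\eta$ were zero. These agents never change their play.

Let $\theta_l=\log(w_{j_l}/w_{i_l})$ for group $l$. By (2),
$$\dot\theta_l=\frac{(Ax)_{j_l}-(Ax)_{i_l}}{W_l},\qquad T_l+pt\le W_l(t)\le T_l+Pt .$$
So, whatever the path of $x$, we have $|\theta_l-\log\eta|\le P$ on $[0,T_l]$, and $\dot\theta_l\ge-P/(pt)$ for all $t>0$.

We claim that $\theta_l\ge\log(1/\eta)$ on $[T_{l+1},T_{L+1}]$. Suppose this holds for all earlier groups. During $[T_l,T_{l+1}]$, each earlier group $k$ plays $j_k$ with probability $1-O(\eta)$, and each later group $k$ plays $i_k$ with probability $1-O(\eta)$. The implied constants do not depend on the times $T_k$. So $x$ is within $O(\eta)$ of $[x^{l-1},x^l]$. For small $\eta$ it follows that $\dot\theta_l\ge c/((1+P)t)$ on this interval. The claim for $l$ now follows from (16).

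Thus $x(0)=x^0+O(\eta)$ and $x(T_{L+1})=x^L+O(\eta)$. The vector field (2) is smooth wherever all total weights are positive. We can therefore replace the zero weights by positive ones, while changing the path on $[0,T_{L+1}]$ as little as we wish. Taking $L$ large and then $\eta$ small completes the proof. □

This does not contradict Hopkins's calculation that the mean obeys $\dot x=QAx$, and it says nothing against eventual convergence. It shows that his Propositions 5 and 7 cannot be strengthened to stability in terms of the mean alone.

## 8 Conclusion

Under fictitious play and mixed-strategy evolution, a mean strategy sufficiently close to an ESS stays close, whatever the composition of the population. The precision required differs greatly between the two. At a fully mixed ESS, the logarithm of the worst overshoot under fictitious play is of order $n^2\log\beta$, once $\beta$ exceeds a fixed power of $n$. Under evolution it is $n^{\Theta(\beta)}$ in the range of Proposition 4. Under gradient learning no precision is sufficient, even in rock-paper-scissors. A common positive definite form therefore gives no common guarantee about observed play.

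These are worst cases, and the examples use groups whose sizes and time scales are widely separated. We have not determined the exact exponent in Proposition 2, or the best constants in Proposition 4. Nor have we determined whether gradient learning has a finite overshoot factor when initial total weights lie within a bounded ratio of one another.
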